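# Convergence rate and global synchronization of projection-free power-limiting droop control with nonlinear power flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless multi-converter systems under projection-free power-limiting droop control, with strictly feasible total load and setpoints. For the linearized power flow, Iraniparast and Groß proved semi-global exponential stability with a rate bound that vanishes as the initial error grows. We give an explicit rate that does not depend on the initial condition. It applies after a delay proportional to the initial error, and such a delay is unavoidable. The same estimate holds for the nonlinear power flow on an explicit region around any steady state with line angles below $\pi/2$. We then treat arbitrary initial angles in the nonlinear model. For sufficiently strong coupling, on every tree and for almost all susceptances on any connected graph, we prove that (i) all solutions converge exponentially to optimal steady states if and only if every local load lies within the limits of its converter, (ii) otherwise the pull-in radius of the integrator states has the order of the square of the coupling strength, and (iii) a decentralized saturation restores global convergence.

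## I. Introduction

Grid-forming converters have to synchronize through the network without exceeding the power available from their sources. Power-limiting droop control addresses this with local limiters that have integral action [3]. For a linearized network, Iraniparast and Groß proved global asymptotic stability of a projection-based version of this control [2]. They then introduced a projection-free version and showed that it is semi-globally exponentially stable with respect to the Karush-Kuhn-Tucker (KKT) points of a constrained flow problem [1, Thm. 1].

The proof in [1] transforms the closed loop into the augmented primal-dual dynamics of [4] and applies a theorem of Tang, Qu, and Li [5]. This approach has two limitations. First, the resulting rate bound tends to zero as the initial error grows or as an inactive limit becomes nearly active. Second, the transformation requires a linear power flow, whereas large initial errors are precisely where linearization fails.

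For convex problems, examples in [5], [6] show that primal-dual dynamics need not be globally exponentially stable. Ozaslan, Patrinos, and Jovanović [6, Thm. 2] obtain an eventual rate that is independent of the initial condition. Their rate involves error-bound constants and requires a sufficiently small dual gain. These results do not cover the sinusoidal power flow. For that model, local [7] and global [8] synchronization results are available for droop control without limiters. We are not aware of a corresponding result for power-limiting droop control, whose integrators can drive the frequencies arbitrarily far apart.

This paper removes both limitations, under the feasibility assumptions of [1]. Theorem 1 strengthens [1, Thm. 1] to an explicit estimate that separates a windup delay from a fixed exponential rate. It is global for the linearized model and regional for the nonlinear model. Theorem 2, our main result, determines when the nonlinear model converges globally, for generic susceptances and sufficiently strong coupling. The condition is that each converter can serve its own local load. Feasibility of the total load, which suffices in [1], is not enough. When the condition fails, Theorem 3 gives an open set of initial conditions with diverging frequencies in every network.

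The proofs build on several known ideas. These are Bregman storage functions [9], primal-dual cross terms [4], [5], integral inequalities for energy decay [10], and the Bakaev–Guzh construction of periodic Lyapunov functions [11]. The term pull-in is borrowed from phase-locked loops [12].

Sec. II describes the model and Sec. III states the main results. Sec. IV develops the Lyapunov analysis, Sec. V examines the rate, and Sec. VI gives two examples. Sec. VII concludes. All proofs are in the Appendix.

### Notation

We write $\mathbf 1$ for the vector of ones and $\|x\|_M=\sqrt{x^\mathsf{T}Mx}$. Vector inequalities and $[x]_+=\max\{x,0\}$ are componentwise. The index $i$ denotes a node, $e$ a line, and $j$ one of the $2n$ power limits. Given gains $k_i>0$, we let $k_j$ be the gain at the node of limit $j$. For $x,y\in\mathbb R^{2n}$ we set $\langle x,y\rangle_K=\sum_jk_jx_jy_j$, with norm $\|x\|_K$. Finally, $\Xi=[-I_n\;\;I_n]$.

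## II. Preliminaries and network model

### A. Power network and converter model

Consider a connected graph with $n\ge2$ converters, line set $\mathcal E$, oriented incidence matrix $B$, and susceptances $w_e>0$. Its Laplacian is $L=B\operatorname{diag}(w)B^\mathsf T$. The network is lossless and the voltage magnitudes are constant. With phase angles $\theta\in\mathbb R^n$, line angles $\delta=B^\mathsf T\theta$, and constant loads $P_L$, the power injections are

$$P(\theta)=P_L+\nabla U(\theta),\qquad U(\theta)=\begin{cases}\tfrac12\theta^\mathsf TL\theta&\text{(linearized model)},\\ \sum_ew_e(1-\cos\delta_e)&\text{(nonlinear model)}.\end{cases}\tag{1}$$

In both models $\mathbf 1^\mathsf TP=\mathbf 1^\mathsf TP_L$. We use the two assumptions of [1, Thm. 1] on the limits $P_\ell,P_u$ and setpoints $P^\star$. They are in force throughout the paper.

**Assumption 1 (Feasible total load).** $P_\ell<P_u$ and $\mathbf 1^\mathsf TP_\ell<\mathbf 1^\mathsf TP_L<\mathbf 1^\mathsf TP_u$.

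**Assumption 2 (Feasible setpoints).** $P_\ell<P^\star<P_u$.

### B. Control objectives

Let $M=\operatorname{diag}(m_i)$ collect the droop gains $m_i>0$. The frequencies should synchronize, and the injections should converge to the unique solution $\bar P$ of

$$\min_P\ \tfrac12\|P-P^\star\|_M^2\quad\text{s.t.}\quad P_\ell\le P\le P_u,\quad\mathbf 1^\mathsf TP=\mathbf 1^\mathsf TP_L.\tag{2}$$

This is the constrained flow problem of [1], written in terms of injections.

### C. Review of projection-free power-limiting droop control

Let $K=\operatorname{diag}(k_i)$, $\rho>0$, and $g(P)=(P_\ell-P,\,P-P_u)$. With integrator states $\lambda=(\lambda_\ell,\lambda_u)\in\mathbb R^{2n}_{\ge0}$, the controller [1, Eq. (5)] is

$$\sigma=[\lambda+\rho g(P)]_+,\qquad\dot\theta=\omega=M(P^\star-P)-K\Xi\sigma,\qquad\rho\dot\lambda=\sigma-\lambda.\tag{3}$$

The vector form in [1] has $\sqrt{k_i}$ in place of $k_i$, which only relabels the gains. The closed loop (1), (3) is globally Lipschitz and preserves $\lambda\ge0$.

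**Lemma 1 (Optimal steady state).** There is exactly one pair $(P,\lambda)$ with $\mathbf 1^\mathsf TP=\mathbf 1^\mathsf TP_L$ for which (3) gives $\dot\lambda=0$ and $\omega\in\operatorname{span}(\mathbf 1)$. It has the form $(\bar P,\bar\lambda)$, and we denote its frequency by $\omega_s$. At least one node satisfies $P_{\ell,i}<\bar P_i<P_{u,i}$. Moreover, $k_j\bar\lambda_j<\max_im_i(P_{u,i}-P_{\ell,i})$ for all $j$.

This is essentially contained in [2]. The set $\mathcal V=\{(\bar\theta,\bar\lambda):P(\bar\theta)=\bar P\}$ collects the optimal steady states. For the linearized model it is the KKT set of [1], with multipliers $k_j\bar\lambda_j$. We write

$$\tilde P=P-\bar P,\qquad\tilde\lambda=\lambda-\bar\lambda,\qquad\tilde\theta=\theta-\bar\theta,\qquad\bar r=-g(\bar P)\ge0.$$

**Definition 1 (Synchronization and pull-in radius).** A solution *synchronizes* if $(\theta(t)-\omega_st\mathbf 1,\lambda(t))$ converges exponentially to a point of $\mathcal V$, with constants that may depend on the solution. The *pull-in radius* $R$ is the supremum of all $h\ge0$ such that every solution with $\|\tilde\lambda(0)\|_K\le h$ synchronizes, for every $\theta(0)\in\mathbb R^n$. If there is no such $h$, we set $R=0$.

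Along a synchronizing solution, $P\to\bar P$ and $\omega\to\omega_s\mathbf 1$ exponentially.

## III. Summary of main results

### A. A rate independent of the initial condition

Let $q_i=\min\{\bar P_i-P_{\ell,i},\,P_{u,i}-\bar P_i\}$ be the reserve of converter $i$. The total reserve $q_\Sigma=\sum_iq_i$ is positive by Lemma 1. With $\kappa=\sum_i1/k_i$, define $\tau$ and $v$ by

$$\sqrt\tau=\max_i\sqrt{\frac{m_i}{k_i}}+\frac{\sqrt\kappa\,\|q\|_M}{q_\Sigma},\qquad\frac1v=\frac{\sqrt\kappa}{q_\Sigma}+\max_i\frac{\sqrt{8/k_i}}{P_{u,i}-P_{\ell,i}}.\tag{4}$$

Neither constant depends on the network, and $\tau\le4\kappa\max_im_i$ for all loads. Let $\alpha_0$ be the smallest nonzero eigenvalue of $ML$. For $(\bar\theta,\bar\lambda)\in\mathcal V$, define

$$\Phi=U(\theta)-U(\bar\theta)-\nabla U(\bar\theta)^\mathsf T\tilde\theta,\qquad d=\big(2\Phi+\|\tilde\lambda\|_K^2\big)^{1/2}.$$

**Theorem 1 (Exponential stability with explicit rate and delay).** Let Assumptions 1 and 2 hold, let $(\bar\theta,\bar\lambda)\in\mathcal V$, and consider either of the following cases.

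(a) The model is linearized, the initial condition is arbitrary, and $\alpha=\alpha_0$.

(b) The model is nonlinear, $\bar\gamma:=\|B^\mathsf T\bar\theta\|_\infty<\gamma<\pi/2$, and $\alpha=\alpha_0\cos\gamma$. The initial condition satisfies $\|\delta(0)\|_\infty\le\gamma$ and $d(0)<(\gamma-\bar\gamma)\sqrt{\cos\gamma\,\min_ew_e}$.

Then the solution synchronizes, and for all $t\ge0$,

$$d(t)\le d(0)\min\Big\{1,\ \exp\Big(\frac12-\beta\Big(t-\frac{2d(0)}v\Big)\Big)\Big\},\tag{5}$$

where

$$\frac1\beta=\rho+\Big(\sqrt\tau+\frac1{\sqrt\alpha}\Big)^2+\frac1\alpha\sqrt{\frac\tau\rho}.\tag{6}$$

In case (a), $d=(\tilde\theta^\mathsf TL\tilde\theta+\|\tilde\lambda\|_K^2)^{1/2}$ is equivalent to the distance to $\mathcal V$. Hence (5) implies [1, Thm. 1], with a single rate for all initial conditions. This rate is also bounded away from zero over all admissible loads.

### B. Global behavior under the nonlinear power flow

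We call $\theta$ *nondegenerate* if $\ker\nabla^2U(\theta)=\operatorname{span}(\mathbf 1)$.

**Definition 2 (Regular susceptances).** The vector $w$ is *regular* if all critical points of $\sum_ew_e(1-\cos\delta_e)$ are nondegenerate.

**Proposition 1 (Regularity is generic).** On a tree, every $w>0$ is regular. On any connected graph, Lebesgue-almost every $w>0$ is regular.

To vary the coupling strength, we use susceptances $sw$ with $s\ge1$ and keep all other data fixed. We write $R(s)$ for the pull-in radius.

**Theorem 2 (Global synchronization and pull-in radius).** Let Assumptions 1 and 2 hold, let $w$ be regular, and consider the nonlinear model with susceptances $sw$. There are $s_0,c_1,c_2>0$ such that the following holds for all $s\ge s_0$.

(i) If $P_\ell\le P_L\le P_u$, then every solution synchronizes, that is, $R(s)=\infty$.

(ii) Otherwise, $c_1s^2\le R(s)\le c_2s^2$.

(iii) Outside a null set of initial conditions, the limit $\bar\theta$ of a synchronizing solution is nondegenerate with $\nabla^2U(\bar\theta)\succeq0$. On a tree, it is then the steady state with $\|B^\mathsf T\bar\theta\|_\infty<\pi/2$, up to a common rotation and multiples of $2\pi$.

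The upper bound in (ii) follows from the next result, which needs neither regularity nor strong coupling.

**Theorem 3 (Frequency runaway).** Consider the nonlinear model with susceptances $sw$, where $w>0$ is arbitrary. Suppose that $\eta:=[g(P_L)]_+\ne0$. There is $c>0$ such that, for all $s\ge1$ and $t_0\ge cs^2$, every solution with $\|\lambda(0)-t_0\eta\|_K\le s$ satisfies

$$\lim_{t\to\infty}\lambda(t)/t=\eta,\qquad\lim_{t\to\infty}\omega(t)/t=-K\Xi\eta\ne0.$$

Thus [1, Thm. 1] is false for the nonlinear model as soon as one local load lies outside the limits of its converter. The reason is that a rapidly slipping line carries almost no average power. The converter is then left with its local load, so its integrator grows and the line slips faster. A bound on the limiter output breaks this feedback.

**Corollary 1 (Saturated limiter).** Let Assumptions 1 and 2 hold, and fix $\Lambda\ge\max_im_i(P_{u,i}-P_{\ell,i})$. Replace $\sigma$ in (3) by $\sigma_j=\min\{[\lambda_j+\rho g_j(P)]_+,\,\Lambda/k_j\}$.

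(i) For the linearized model, $\mathcal V$ is globally exponentially stable with the rate (6).

(ii) For the nonlinear model with regular $w$ and sufficiently large $s$, every solution synchronizes.

## IV. Stability analysis

### A. Dissipation in nodal coordinates

The first lemma treats $\sigma$, $\omega$, and $\dot\lambda$ as the functions of $(P,\lambda)$ defined by (3). It does not involve the network. Let $r=\dot\lambda-g(P)$.

**Lemma 2 (Incremental dissipation).** For two pairs $(P,\lambda)$ and $(P',\lambda')$, write $\Delta P=P-P'$, and likewise for the other variables. Then $\langle\Delta\sigma,r'\rangle_K\ge0$ and

$$\Delta P^\mathsf T\Delta\omega+\langle\Delta\lambda,\Delta\dot\lambda\rangle_K\le-\|\Delta P\|_M^2-\rho\|\Delta\dot\lambda\|_K^2-\langle\Delta\sigma,r'\rangle_K.\tag{7}$$

Take $(P',\lambda')=(\bar P,\bar\lambda)$, and use $\mathbf 1^\mathsf T\tilde P=0$ and $\langle\bar\lambda,\bar r\rangle_K=0$. For both models, the function $V=U(\theta)-(\bar P-P_L)^\mathsf T\theta+\frac12\|\tilde\lambda\|_K^2$ then satisfies

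$$\dot V\le-D-S,\qquad D:=\|\tilde P\|_M^2+\rho\|\dot\lambda\|_K^2,\qquad S:=\langle\sigma,\bar r\rangle_K\ge0.\tag{8}$$

Up to a constant, $V$ equals $\Phi+\frac12\|\tilde\lambda\|_K^2$. We also record that

$$\omega-\omega_s\mathbf 1=-M\tilde P-K\Xi\tilde\sigma,\qquad\tilde\sigma:=\sigma-\bar\lambda=\tilde\lambda+\rho\dot\lambda.\tag{9}$$

### B. A cross term weighted by the reserves

Inequality (8) does not control $\|\tilde\lambda\|_K$. We add a cross term that distributes the total integrator error in proportion to the reserves. Define the seminorm $|x|_\circ=\min_{c\in\mathbb R}\|x-c\mathbf 1\|_{M^{-1}}$. It satisfies $x^\mathsf TLx\ge\alpha_0|x|_\circ^2$, and $|x^\mathsf T\xi|\le|x|_\circ\|\xi\|_M$ whenever $\mathbf 1^\mathsf T\xi=0$.

**Lemma 3 (Cross term).** There is a matrix $X$ with $\mathbf 1^\mathsf TX=0$ such that $C=\tilde\theta^\mathsf TX\tilde\lambda$ satisfies $|C|\le\sqrt\tau\,|\tilde\theta|_\circ\|\tilde\lambda\|_K$ and, along solutions of either model,

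$$\dot C\le-\frac12\|\tilde\lambda\|_K^2+\frac{\rho+\tau}2D+\frac{\|\tilde\lambda\|_K}vS+\sqrt\tau\,|\tilde\theta|_\circ\|\dot\lambda\|_K.\tag{10}$$

### C. Convergence from arbitrary angles

In the nonlinear model, $V$ can decrease without bound while lines slip. To exclude this, we measure the power mismatch that a slip must cause. Let

$$\mu_e(x)=\min\{\|P(\theta)-\bar P\|_M:\delta_e=x\},\qquad\bar\mu_e=\frac1{2\pi}\int_0^{2\pi}\mu_e(x)\,dx.$$

Each $\mu_e$ is continuous and $2\pi$-periodic. Set $a=\sqrt{2\max_i(m_i+2\rho k_i)}$ and $b=2\max_i\sqrt{k_i}$.

**Proposition 2 (Pull-in criterion).** Consider the nonlinear model and assume $\bar\mu_e>0$ for all $e$. Let $f$ satisfy $Bf=\bar P-P_L$, and let $h>0$ satisfy

$$\chi:=\sum_e|f_e|\Big(\frac a{\bar\mu_e}+\frac{bh}{\bar\mu_e^2}\Big)<1.\tag{11}$$

If $\|\tilde\lambda(0)\|_K^2+4\sum_ew_e+4\pi\|f\|_1<h^2$, then $(P,\lambda)\to(\bar P,\bar\lambda)$ for every $\theta(0)$.

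**Lemma 4 (Nondegenerate limits).** Consider the nonlinear model and assume that every $\bar\theta$ with $P(\bar\theta)=\bar P$ is nondegenerate. Then every solution with $(P,\lambda)\to(\bar P,\bar\lambda)$ synchronizes. The initial conditions for which $\nabla^2U$ has a negative eigenvalue at the limit form a null set.

**Remark 1 (Radial networks).** On a tree these conditions are explicit. The flow $f$ is unique, and Lemma 4 applies if $|f_e|<w_e$ for all $e$. Let $u$ have entries $\frac12$ on one side of line $e$ and $-\frac12$ on the other. Then

$$|w_e\sin\delta_e-f_e|=|u^\mathsf T\tilde P|\le\tfrac12\Big(\sum_i1/m_i\Big)^{1/2}\|\tilde P\|_M.$$

The mean of $|w_e\sin x-f_e|$ is at least $2w_e/\pi$. Hence $\bar\mu_e\ge\frac4\pi w_e(\sum_i1/m_i)^{-1/2}$.

## V. Sharpness and sensitivity of the convergence rate

This section concerns the linearized model with the controller (3).

### A. Lower bounds

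Define

$$v_0=\min\Big\{\frac{\mathbf 1^\mathsf T(P_u-P_L)}{\sqrt\kappa},\ \frac{\mathbf 1^\mathsf T(P_L-P_\ell)}{\sqrt\kappa},\ \min_i\sqrt{k_i/2}\,(P_{u,i}-P_{\ell,i})\Big\}.$$

**Proposition 3 (Slow solutions).**

(i) Some solution satisfies $d(t)\ge d(0)\exp(-t/\rho)>0$.

(ii) If no limit is active at $\bar P$, some solution satisfies $d(t)=d(0)\exp(-\alpha_0t)>0$.

(iii) For every $d_0>0$, some solution with $d(0)=d_0$ satisfies $d(t)\ge d_0-v_0t$. If all $\bar P_i$ lie in the upper halves of their ranges, or all in the lower halves, then $v_0\le3v$.

By (i), no rate valid for all solutions exceeds $1/\rho$. The rate (6) approaches this limit, since $\beta\rho\to1$ as $\tau/\rho\to0$ and $\alpha_0\rho\to\infty$. For comparison, the bound in [1, Eq. (14a)] never exceeds $1/(46\rho)$.

If $\tau\le\rho$, then $\beta\ge\frac16\min\{1/\rho,\alpha_0\}$. If in addition no limit is active, (i) and (ii) show that $\beta$ is optimal within a factor of six.

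By (iii), the worst-case delay grows linearly in $d(0)$. In particular, the unsaturated controller is not globally exponentially stable for any admissible data.

### B. Impact of gains and network topology

The network enters (4) and (6) only through $\alpha_0=\min_{|x|_\circ=1}x^\mathsf TLx$. Adding or strengthening any line therefore cannot decrease $\beta$ and leaves $v$ unchanged. The restrictions on degrees and weights in [1, Prop. 2] are not needed for this bound.

The tuning $k_i\mapsto ck_i$, $\rho\mapsto\rho/\sqrt c$ with $c>1$, proposed in [1, Thm. 2], maps $\tau$ to $\tau/c$. It therefore strictly increases $\beta$.

## VI. Examples

*Two converters.* Let $m_1=m_2=m$ and $k_1=k_2=k$, with one line of susceptance $w$ and steady-state flow $f\ne0$. Remark 1 gives

$$\chi\le\frac{\pi|f|}{2w}\sqrt{1+\frac{2\rho k}m}+\frac{\pi^2|f|\sqrt k\,h}{4mw^2}.$$

If $w>\pi|f|\sqrt{1+2\rho k/m}$, we can choose $h$ so that the second term equals $\frac12$. Proposition 2 and Lemma 4 then yield

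$$R^2\ge\Big(\frac{2mw^2}{\pi^2\sqrt k\,|f|}\Big)^2-4w-4\pi|f|.$$

*A ring with equal susceptances.* On a four-cycle with equal susceptances, $\nabla U=0$ whenever $\theta_3=\theta_1+\pi$ and $\theta_4=\theta_2+\pi$. Suppose $P_\ell\le P_L\le P_u$ and $m_i(P_i^\star-P_{L,i})=(-1)^i\varepsilon$ with $\varepsilon\ne0$. A solution that starts at such angles with $\lambda=0$ keeps $P=P_L$, $\lambda=0$, and $\omega_i=(-1)^i\varepsilon$ for all time, for every $s$. Hence regularity cannot be dropped from Theorem 2.

## VII. Conclusion and outlook

For the linearized network, projection-free power-limiting droop control converges at a fixed explicit rate after a delay linear in the initial error. For a nonlinear network with regular susceptances and strong coupling, it converges globally exactly when each converter can serve its local load. Otherwise the pull-in radius is quadratic in the coupling strength, and saturating the limiter restores global convergence.

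The coupling threshold is only sufficient and has not been optimized. Line losses, voltage dynamics, and inner control loops are outside the model. Their effect on the pull-in radius remains open.

## Appendix

### Proof of Lemma 1

The equation $\dot\lambda=0$ is equivalent to $\lambda\ge0$, $g(P)\le0$, and $\lambda_jg_j(P)=0$ for all $j$. Together with power balance and $\omega=\omega_s\mathbf 1$, these are the KKT conditions of the feasible, strictly convex quadratic program (2). So a solution exists and has $P=\bar P$.

By Assumption 2, a node at its upper limit forces $\omega_s<0$, and a node at its lower limit forces $\omega_s>0$. Only one kind of limit can therefore be active. By Assumption 1, some node $i$ is then strictly inside its limits. This node fixes $\omega_s=m_i(P_i^\star-\bar P_i)$, and hence $\Xi\bar\lambda$. At most one multiplier per node is nonzero, so $\bar\lambda$ is unique. Finally, Assumption 2 gives $k_j\bar\lambda_j\le|\omega_s|<m_i(P_{u,i}-P_{\ell,i})$. ∎

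### Proof of Theorem 1

Let $\Theta=\mathbb R^n$ in case (a) and $\Theta=\{\theta:\|B^\mathsf T\theta\|_\infty\le\gamma\}$ in case (b). This set is convex, and $x^\mathsf T\nabla^2Ux\ge\alpha|x|_\circ^2$ on it. By (8), $d^2$ is nonincreasing. In case (b), on the boundary of $\Theta$,

$$2\Phi\ge\cos\gamma\;\tilde\theta^\mathsf TL\tilde\theta\ge(\gamma-\bar\gamma)^2\cos\gamma\,\min_ew_e>d(0)^2.$$

So the solution stays in $\Theta$.

Strong convexity gives $\frac\alpha2|\tilde\theta|_\circ^2\le\Phi\le\tilde P^\mathsf T\tilde\theta-\frac\alpha2|\tilde\theta|_\circ^2$, and hence

$$\alpha|\tilde\theta|_\circ^2\le2\Phi\le\|\tilde P\|_M^2/\alpha.$$

It follows that

$$\|\tilde\lambda\|_K^2\ge d^2-\frac D\alpha,\qquad2|\tilde\theta|_\circ\|\dot\lambda\|_K\le\frac D{\alpha\sqrt\rho},\qquad2|C|\le\sqrt{\frac\tau\alpha}\,d^2.$$

Put $T_0=\rho+\tau+(1+\sqrt{\tau/\rho})/\alpha$. Then (10) gives $2\dot C\le-d^2+(T_0+2d/v)(D+S)$. By (8), the function

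$$Z=\frac{T_0}2d^2+\frac2{3v}d^3+2C$$

satisfies $\dot Z\le-d^2$. Since $T_0\ge2\sqrt{\tau/\alpha}$ and $1/\beta=T_0+2\sqrt{\tau/\alpha}$, we also have

$$0\le Z\le F(d):=\frac{d^2}{2\beta}+\frac{2d^3}{3v}.$$

Fix $t$ with $\varepsilon:=d(t)>0$, and let $d_0=d(0)$. On $[0,t]$ we have $\dot Z\le-\max\{\varepsilon,F^{-1}(Z)\}^2$. Separating variables gives

$$t\le\frac{F(\varepsilon)}{\varepsilon^2}+\int_\varepsilon^{d_0}\frac{F'(y)}{y^2}\,dy\le\frac1{2\beta}+\frac1\beta\ln\frac{d_0}\varepsilon+\frac{2d_0}v.$$

This proves (5). By (9) and Lipschitz continuity, $\|\omega-\omega_s\mathbf 1\|$ is at most a constant times $d$. Hence $\theta-\omega_st\mathbf 1$ converges exponentially, and the solution synchronizes. ∎

### Proof of Theorem 2

Here and in the next proof, the constants in $O(\cdot)$ do not depend on $s\ge1$, on time, or on the solution. We have $P=O(s)$ and $\dot\lambda_j=\max\{g_j(P),-\lambda_j/\rho\}$. Since $\lambda\ge0$, this gives $|\dot\lambda_j|\le|g_j(P)|$, and therefore

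$$\dot\lambda=O(s),\qquad\sigma=\lambda+O(s),\qquad\omega=-K\Xi\lambda+O(s).\tag{12}$$

*Step 1: the lower bound on $R(s)$.* Write $U=sU_w$ and let

$$\mu_e^0(x)=\min\{\|\nabla U_w(\theta)\|_M:\delta_e=x\},$$

with mean $\hat\mu_e$ over a period. By regularity, $U_w$ has finitely many critical points modulo rotation and $2\pi$. So $\mu_e^0$ has finitely many zeros per period, and $\hat\mu_e>0$. For large $s$,

$$\bar\mu_e\ge s\hat\mu_e-\|\bar P-P_L\|_M\ge s\hat\mu_e/2.$$

Fix $f$ with $Bf=\bar P-P_L$. Choose $c_1>0$ with $8bc_1\sum_e|f_e|/\hat\mu_e^2\le\frac12$, and let $h=2c_1s^2$. Then $\chi\le\frac12+O(1/s)$. For large $s$, Proposition 2 therefore applies whenever $\|\tilde\lambda(0)\|_K\le c_1s^2$.

Steady-state angles solve $\nabla U_w(\bar\theta)=(\bar P-P_L)/s$. By compactness of the torus, they approach the critical set of $U_w$ as $s\to\infty$. They are thus all nondegenerate for large $s$, and Lemma 4 gives $R(s)\ge c_1s^2$. This holds in both cases (i) and (ii).

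*Step 2: statements (ii) and (iii).* In case (ii), Theorem 3 gives $R(s)\le\|cs^2\eta-\bar\lambda\|_K\le c_2s^2$. The first part of (iii) follows from Lemma 4. On a tree, steady states satisfy $sw_e\sin\bar\delta_e=f_e$, and $B^\mathsf T$ is onto. A nondegenerate Hessian is then positive semidefinite exactly when $\cos\bar\delta_e>0$ for all $e$. This determines each $\bar\delta_e$ modulo $2\pi$.

*Step 3: statement (i).* Assume $r':=-g(P_L)\ge0$, and call limit $j$ *slack* if $r'_j>0$. At $(P',\lambda')=(P_L,0)$ we have $\sigma'=\dot\lambda'=0$ and $\omega'=M(P^\star-P_L)$. Let $E=U+\frac12\|\lambda\|_K^2\ge0$ and $c_0=\frac12\|P^\star-P_L\|_M^2$. Lemma 2 and Young's inequality give

$$\dot E\le c_0-\tfrac12\|\nabla U\|_M^2-\langle\sigma,r'\rangle_K.\tag{13}$$

Consider an interval $[t_1,t_1+1]$, and let $\nu=K\Xi\lambda(t_1)$. By (12), there is a constant $A\ge2\pi$ such that, throughout this interval,

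$$|k_j\sigma_j-k_j\lambda_j(t_1)|\le As,\qquad|\dot\delta_e+(B^\mathsf T\nu)_e|\le As.$$

We show that, for large $s$, $E$ decreases by at least one over the interval in each of two cases.

*Case A: $k_j\lambda_j(t_1)\ge2As$ for some slack $j$.* Then $\langle\sigma,r'\rangle_K\ge Asr'_j$ throughout the interval, and (13) gives the claim.

*Case B: $\Omega:=|(B^\mathsf T\nu)_e|\ge2As$ for some $e$.* Then $\Omega/2\le|\dot\delta_e|\le3\Omega/2$. So $\delta_e$ is monotone and completes at least $\lfloor\Omega/(4\pi)\rfloor\ge\Omega/(8\pi)$ turns. Since $\|\nabla U\|_M\ge s\mu_e^0(\delta_e)$,

$$\int_{t_1}^{t_1+1}\|\nabla U\|_M\,dt\ge\frac2{3\Omega}\cdot\frac\Omega{8\pi}\cdot2\pi s\hat\mu_e=\frac{s\hat\mu_e}6.$$

The Cauchy–Schwarz inequality and (13) give the claim.

Since $E\ge0$, there is an integer time $t_1$ at which neither case holds. At that time, connectivity implies that the entries of $\nu$ differ by at most $2nAs$. By Assumption 1, some upper limit is slack, and $\nu_i\le2As$ at its node. Likewise, some lower limit is slack, and $\nu_i\ge-2As$ at its node. Hence $\nu=O(s)$.

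Every node has a slack limit because $P_\ell<P_u$. One multiplier at each node is therefore $O(s)$, and $\nu=O(s)$ bounds the other. Thus $\|\tilde\lambda(t_1)\|_K=O(s)$, which is below $c_1s^2$ for large $s$. By Step 1, the solution synchronizes. ∎

### Proof of Theorem 3

Shift time so that the solution starts at $t=t_0$, and take $c\ge1$. Let

$$x=\lambda-t\eta,\qquad y=B^\mathsf TK\Xi x,\qquad\Omega=B^\mathsf TK\Xi\eta.$$

By (12), $\dot\delta=-t\Omega-y+O(s)$ and $\dot y=O(s)$.

At $(P',\lambda')=(P_L,t\eta)$, (3) gives $\dot\lambda'=\eta$ and $\omega'=-tK\Xi\eta+O(1)$. Lemma 2 therefore yields

$$\frac{d}{dt}\tfrac12\|x\|_K^2\le-\nabla U^\mathsf T(\omega-\omega')=\sum_esw_ey_e\sin\delta_e+O(s^2).\tag{14}$$

We cancel the sum with a bounded correction. Set $\zeta_e=y_e/(y_e+t\Omega_e)$ if $\Omega_e\ne0$, and $\zeta_e=1$ otherwise. Suppose that, on an interval starting at $t_0$,

$$|y_e|\le t|\Omega_e|/2\quad\text{for all }e\text{ with }\Omega_e\ne0.\tag{15}$$

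On this interval $|\zeta_e|\le1$ and $\zeta_e\dot\delta_e=-y_e+O(s)$ for all $e$. For $\Omega_e\ne0$, we also have $\dot\zeta_e=\Omega_e(t\dot y_e-y_e)/(y_e+t\Omega_e)^2=O(s)$. Hence

$$\frac d{dt}\big(sw_e\zeta_e\cos\delta_e\big)=sw_ey_e\sin\delta_e+O(s^2).$$

Sum over $e$, subtract from (14), and integrate. This gives

$$\|x(t)\|_K^2\le s^2+4s\sum_ew_e+O(s^2)(t-t_0)=O(s^2t).$$

So $|y_e|\le As\sqrt t$, with $A$ independent of $s$ and $t_0$. The same bound holds at $t=t_0$ because $\|x(t_0)\|_K\le s$.

Choose $c>4A^2/\Omega_e^2$ for all $e$ with $\Omega_e\ne0$. For $t\ge t_0\ge cs^2$, the bound on $y_e$ then implies (15) with strict inequality. By continuity, (15) holds for all $t\ge t_0$. Thus $\lambda=t\eta+O(s\sqrt t)$, and (12) gives the limit of $\omega/t$. Finally, $\Xi\eta\ne0$ because $\eta$ has at most one nonzero entry per node. ∎

### Proof of Corollary 1

By Lemma 1, the pair $(\bar P,\bar\lambda)$ still gives $\sigma=\bar\lambda$. At $P=\bar P$, the equation $\dot\lambda=0$ still implies $\lambda\ge0$ and $\lambda_j\bar r_j=0$ for all $j$. Apart from these facts, the proofs of Lemmas 2–4, Proposition 2, and Theorem 1 use only that $\sigma_j$ is the projection of $\lambda_j+\rho g_j$ onto a fixed closed interval in $[0,\infty)$. These results remain valid, and so does Step 1 of the proof of Theorem 2.

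For (ii), the equation $\rho\dot\lambda=\sigma-\lambda$ gives $\limsup_{t\to\infty}k_j\lambda_j\le\Lambda$. For large $s$, every solution therefore reaches the set $\|\tilde\lambda\|_K\le c_1s^2$ and synchronizes.

For (i), we have $\dot{\tilde\theta}=-ML\tilde\theta-K\Xi\tilde\sigma$ modulo $\mathbf 1$, and $\rho\dot{\tilde\lambda}=-\tilde\lambda+\tilde\sigma$. Since $\tilde\sigma$ is bounded and $\beta\le\min\{\alpha_0,1/\rho\}$, there is a constant $c>0$ with $d(t)\le d(0)\exp(-\beta t)+c$ for all solutions.

Let $t_1\ge0$ be the first time at which $d(0)\exp(-\beta t_1)\le c$. Then $d(t)\le2d(0)\exp(-\beta t)$ on $[0,t_1]$, and $d(t_1)\le2c$. Applying (5) from time $t_1$ gives

$$d(t)\le2\exp\big(\tfrac12+4\beta c/v\big)\,d(0)\exp(-\beta t)\quad\text{for all }t\ge0.\qquad∎$$

### Proof of Proposition 1

On a tree, $B$ has full column rank. Critical points therefore satisfy $\sin\delta_e=0$ for all $e$, and the Hessian $B\operatorname{diag}(\pm w_e)B^\mathsf T$ has rank $n-1$.

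For a general graph we use the parametric transversality theorem [13, Ch. 2]: if zero is a regular value of a smooth map $(\theta,w)\mapsto G(\theta,w)$, then it is a regular value of $G(\cdot,w)$ for almost every $w$.

Fix a partition $\mathcal E=\mathcal E_0\cup\mathcal E_1$, and consider critical points at which $\sin\delta_e\ne0$ exactly for $e\in\mathcal E_1$. Let $B_1$ and $w^1$ be the incidence matrix and susceptances of $\mathcal E_1$. Define

$$G(\theta,w^1)=B_1\operatorname{diag}(\sin\delta_e)_{e\in\mathcal E_1}\,w^1$$

for those $\theta\in\operatorname{Im}B_1$ with $\sin\delta_e\ne0$ on $\mathcal E_1$. Its derivative in $w^1$ maps onto $\operatorname{Im}B_1$. So for almost every $w^1$, at each zero of $G(\cdot,w^1)$ the matrix $H_1=B_1\operatorname{diag}(w_e\cos\delta_e)B_1^\mathsf T$ has kernel $\ker B_1^\mathsf T$. These zeros are isolated, so only countably many matrices $H_1$ occur. If $\mathcal E_1$ is empty, take $H_1=0$.

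The orthogonal projection onto $\operatorname{Im}B_1$ of a critical point of the stated type is such a zero. Its Hessian is $H_1+\sum_{e\in\mathcal E_0}\pm w_eB_eB_e^\mathsf T$, where $B_e$ is column $e$ of $B$. For each $H_1$ and each choice of signs, the determinant of this matrix on $\mathbf 1^\perp$ is a polynomial in $(w_e)_{e\in\mathcal E_0}$.

This polynomial is not identically zero. To see this, choose lines of $\mathcal E_0$ that join the connected components of the graph with line set $\mathcal E_1$ in a tree. Give them weight one and give the rest of $\mathcal E_0$ weight zero. The chosen columns $B_e$ are linearly independent modulo $\operatorname{Im}B_1$. Any kernel vector $x$ therefore satisfies $H_1x=0$ and $B_e^\mathsf Tx=0$ for all chosen $e$, which forces $x\in\operatorname{span}(\mathbf 1)$.

The set of $w$ that admit a degenerate critical point of this type is $\sigma$-compact, hence measurable. By Fubini's theorem it is null. There are finitely many partitions, so the claim follows. ∎

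### Proof of Lemma 2

From (3), $\Delta P^\mathsf T\Delta\omega=-\|\Delta P\|_M^2-\langle\Delta\sigma,\Delta g\rangle_K$. Also $\Delta\lambda=\Delta\sigma-\rho\Delta\dot\lambda$ and $\Delta\dot\lambda=\Delta g+\Delta r$. The left side of (7) therefore equals

$$-\|\Delta P\|_M^2-\rho\|\Delta\dot\lambda\|_K^2+\langle\Delta\sigma,r\rangle_K-\langle\Delta\sigma,r'\rangle_K.$$

Now $\rho r_j=\sigma_j-(\lambda_j+\rho g_j)$, and $\sigma_j$ is the projection of $\lambda_j+\rho g_j$ onto an interval containing $\sigma'_j$. Hence $\Delta\sigma_j\,r_j\le0$. By symmetry, $\Delta\sigma_j\,r'_j\ge0$. ∎

### Proof of Lemma 3

For $x=(x_\ell,x_u)\in\mathbb R^{2n}$, set $\xi_i=x_{u,i}$ if $\bar r_{u,i}\le\bar r_{\ell,i}$, and $\xi_i=-x_{\ell,i}$ otherwise. Define

$$Xx=\xi-\frac q{q_\Sigma}\mathbf 1^\mathsf T\xi.$$

Then $\mathbf 1^\mathsf TX=0$. Since $|\mathbf 1^\mathsf T\xi|\le\sqrt\kappa\|x\|_K$, we have $\|Xx\|_M\le\sqrt\tau\|x\|_K$. This gives the bound on $|C|$.

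Next we show that

$$|(x-\Xi^\mathsf TXx)_j|\le\bar r_j\|x\|_K/v\quad\text{for all }j.\tag{16}$$

At the nearer limit of node $i$, we have $\bar r_j=q_i$, and the left side equals $q_i|\mathbf 1^\mathsf T\xi|/q_\Sigma$. At the other limit, it exceeds this value by at most $|x_{\ell,i}+x_{u,i}|\le\sqrt{2/k_i}\,\|x\|_K$. There, $\bar r_j\ge\frac12(P_{u,i}-P_{\ell,i})\ge q_i$. In both cases (16) follows from (4).

If $\bar r_j>0$, then $\bar\lambda_j=0$ and $\tilde\sigma_j=\sigma_j\ge0$. So (16) gives $\langle\tilde\sigma,\tilde\lambda-\Xi^\mathsf TX\tilde\lambda\rangle_K\le S\|\tilde\lambda\|_K/v$. Using (9) and $\mathbf 1^\mathsf TX=0$,

$$\begin{aligned}\dot C&=-\tilde P^\mathsf TMX\tilde\lambda-\langle\tilde\sigma,\Xi^\mathsf TX\tilde\lambda\rangle_K+\tilde\theta^\mathsf TX\dot\lambda\\&\le\big(\sqrt\tau\|\tilde P\|_M+\rho\|\dot\lambda\|_K\big)\|\tilde\lambda\|_K-\|\tilde\lambda\|_K^2+\frac{\|\tilde\lambda\|_K}vS+\sqrt\tau\,|\tilde\theta|_\circ\|\dot\lambda\|_K.\end{aligned}$$

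The expression in parentheses is at most $\sqrt{(\rho+\tau)D}$. Young's inequality gives (10). ∎

### Proof of Proposition 2

While $\|\tilde\lambda\|_K\le h$, (9) and the Cauchy–Schwarz inequality give $|\dot\delta_e|\le a\sqrt D+bh$. The function $G(y)=y^2/(ay+bh)$ is increasing and convex for $y\ge0$. Let $\psi_e=G\circ\mu_e$, with mean $\bar\psi_e$. Since $\mu_e(\delta_e)\le\sqrt D$,

$$\psi_e(\delta_e)|\dot\delta_e|\le G(\sqrt D)(a\sqrt D+bh)=D.$$

By Jensen's inequality, $\bar\psi_e\ge G(\bar\mu_e)$. Hence $\sum_e|f_e|/\bar\psi_e\le\chi$.

Define

$$\phi_e(x)=\int_0^x\Big(\frac{\psi_e(y)}{\bar\psi_e}-1\Big)dy,\qquad W=U(\theta)+\sum_ef_e\phi_e(\delta_e)+\tfrac12\|\tilde\lambda\|_K^2.$$

Each $\phi_e$ is $2\pi$-periodic, so $W$ is a continuously differentiable function of $\lambda$ and of $\theta$ on the torus. While $\|\tilde\lambda\|_K\le h$, (8) gives

$$\dot W=\dot V+\sum_e\frac{f_e}{\bar\psi_e}\psi_e(\delta_e)\dot\delta_e\le-(1-\chi)D.$$

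The oscillation of $U$ is at most $2\sum_ew_e$. That of $\phi_e$ is at most $2\pi$, because $\phi_e'\ge-1$. Consequently,

$$\|\tilde\lambda(t)\|_K^2\le\|\tilde\lambda(0)\|_K^2+4\sum_ew_e+4\pi\|f\|_1<h^2.$$

By continuity, these estimates hold for all $t\ge0$.

By LaSalle's principle, the solution approaches an invariant set on which $D=0$. Along any solution in that set, $P=\bar P$ and $\lambda$ is constant, so $\omega$ is constant. If $\dot\delta_e\ne0$ for some $e$, then $\delta_e$ takes every value modulo $2\pi$. This would give $\mu_e\equiv0$, contrary to $\bar\mu_e>0$. Hence $\omega\in\operatorname{span}(\mathbf 1)$, and Lemma 1 gives $\lambda=\bar\lambda$. ∎

### Proof of Lemma 4

*Exponential convergence.* Work modulo $\operatorname{span}(\mathbf 1)$. The solutions of $P(\bar\theta)=\bar P$ are isolated, and there are finitely many modulo $2\pi$. By compactness of the torus and continuity of $\theta(t)$, the limit $P\to\bar P$ forces $\theta$ to converge to one of them.

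Let $z^2=|\tilde\theta|_\circ^2+\|\tilde\lambda\|_K^2$. For small $z$, nondegeneracy bounds $|\tilde\theta|_\circ$ by a constant times $\|\tilde P\|_M$. Set $Z=N(\Phi+\frac12\|\tilde\lambda\|_K^2)+C$, with $N$ sufficiently large. By (8) and (10), there are $c',c''>0$ such that, for large $t$,

$$\dot Z\le-c'z^2,\qquad|Z|\le c''z^2.$$

Since $Z$ decreases to zero, it is nonnegative, and $\dot Z\le-(c'/c'')Z$. So $Z(t)$ and $\int_t^\infty z^2$ decay exponentially.

By Lipschitz continuity, $|\frac d{dt}z^2|\le cz^2$ for some $c$. Thus $z(t)^2\le c\int_t^\infty z^2$ also decays exponentially. The same then holds for $\omega-\omega_s\mathbf 1$, and the solution synchronizes.

*The null set.* Suppose $u^\mathsf T\nabla^2U(\bar\theta)u<0$ for some $u$. Let $\mathcal S$ be the Borel set of initial conditions whose solutions satisfy $z\le\varepsilon$ for all $t\ge0$ and $z\to0$. For two such solutions, write

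$$\Delta P=H(t)\Delta\theta,\qquad H=\int_0^1\nabla^2U(\theta'+y\Delta\theta)\,dy.$$

Then $H\mathbf 1=0$. Both $H-\nabla^2U(\bar\theta)$ and $\dot H$ are of order $\varepsilon$, the latter because $\dot\delta$ and $\dot\delta'$ are.

Let $Q=\frac12\Delta\theta^\mathsf TH\Delta\theta+\frac12\|\Delta\lambda\|_K^2$. For small $\varepsilon$, Lemma 2 and nondegeneracy give

$$\dot Q\le-\|H\Delta\theta\|_M^2+\tfrac12\Delta\theta^\mathsf T\dot H\Delta\theta\le0.$$

Since $Q\to0$, it follows that $Q(0)\ge0$. For small $\varepsilon$ we also have $u^\mathsf TH(0)u<0$. So no two points of $\mathcal S$ differ by a nonzero multiple of $(u,0)$, and $\mathcal S$ is null by Fubini's theorem.

Every solution converging to this steady state lies in $\mathcal S$ at some integer time. The backward flow maps are Lipschitz and hence preserve null sets. There are countably many steady states modulo rotation, which completes the proof. ∎

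### Proof of Proposition 3

(i) Choose $j$ with $\bar\lambda_j=0$, and perturb a steady state only by making $\lambda_j$ positive. Then $\rho\dot\lambda_j\ge-\lambda_j$ and $d\ge\sqrt{k_j}\lambda_j$, with equality in the latter at $t=0$.

(ii) Take $\lambda(0)=0$, and let $\tilde\theta(0)$ be a small eigenvector of $ML$ for $\alpha_0$. The limiters remain inactive, and $\tilde\theta(t)=\exp(-\alpha_0t)\tilde\theta(0)$ modulo $\mathbf 1$.

(iii) Since $\dot\lambda\ge g(P)$, we have $\frac d{dt}\mathbf 1^\mathsf T\tilde\lambda_u\ge-\mathbf 1^\mathsf T(P_u-P_L)$. Also $\mathbf 1^\mathsf T\tilde\lambda_u\le\sqrt\kappa\,d$. Start from $\tilde\theta=0$, $\tilde\lambda_\ell=0$, and $\tilde\lambda_u=d_0K^{-1}\mathbf 1/\sqrt\kappa$. Then

$$d(t)\ge d_0-t\,\mathbf 1^\mathsf T(P_u-P_L)/\sqrt\kappa.$$

The lower limits give the second term of $v_0$ in the same way.

For the third term, perturb only $\tilde\lambda_{\ell,i}=\tilde\lambda_{u,i}=d_0/\sqrt{2k_i}$. The sum $\tilde\lambda_{\ell,i}+\tilde\lambda_{u,i}$ decreases at rate at most $P_{u,i}-P_{\ell,i}$ and is bounded above by $\sqrt{2/k_i}\,d$.

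Finally, if all $\bar P_i$ lie in the same half of their ranges, then $q_\Sigma$ equals $\mathbf 1^\mathsf T(P_u-P_L)$ or $\mathbf 1^\mathsf T(P_L-P_\ell)$. In that case (4) gives $1/v\le1/v_0+2/v_0$. ∎

## References

[1] A. Iraniparast and D. Groß, "Stability and convergence of multi-converter systems using projection-free power-limiting droop control," arXiv:2602.16036, 2026.

[2] A. Iraniparast and D. Groß, "Networked dynamics with application to frequency stability of grid-forming power-limiting droop control," arXiv:2411.05763.

[3] W. Du, R. H. Lasseter, and A. S. Khalsa, "Survivability of autonomous microgrid during overload events," *IEEE Trans. Smart Grid*, vol. 10, no. 4, 2019.

[4] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, 2019.

[5] Y. Tang, G. Qu, and N. Li, "Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization," *Syst. Control Lett.*, vol. 144, 2020.

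[6] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969.

[7] J. W. Simpson-Porco, F. Dörfler, and F. Bullo, "Synchronization and power sharing for droop-controlled inverters in islanded microgrids," *Automatica*, vol. 49, no. 9, 2013.

[8] J. Schiffer, D. Efimov, and R. Ortega, "Global synchronization analysis of droop-controlled microgrids—A multivariable cell structure approach," *Automatica*, vol. 109, 2019.

[9] C. De Persis and N. Monshizadeh, "Bregman storage functions for microgrid control," *IEEE Trans. Autom. Control*, vol. 63, no. 1, 2018.

[10] V. Komornik, *Exact Controllability and Stabilization: The Multiplier Method*. Masson/Wiley, 1994.

[11] G. A. Leonov, D. V. Ponomarenko, and V. B. Smirnova, *Frequency-Domain Methods for Nonlinear Analysis: Theory and Applications*. World Scientific, 1996.

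[12] G. A. Leonov, N. V. Kuznetsov, M. V. Yuldashev, and R. V. Yuldashev, "Hold-in, pull-in, and lock-in ranges of PLL circuits: Rigorous mathematical definitions and limitations of classical theory," *IEEE Trans. Circuits Syst. I*, vol. 62, no. 10, 2015.

[13] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.
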